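# Escape Rates of the Simple Conic Trust Region Method at Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the simple conic trust region method of Zhou and Zhang leaves a stationary point of a $C^2$ function whose Hessian has extreme eigenvalues $-\nu<0$ and $\kappa\nu$. The run starts near this point, the angle between its initial gradient and the eigenspace of $-\nu$ is bounded away from $\pi/2$, and the safeguard parameters obey mild bounds. If $\kappa\le1$, the gradient grows, after a bounded transient, by a factor arbitrarily close to the plastic number $P=1.3247\ldots$. The same holds for small angles if $\kappa<\kappa_*=(P+1)/(P-1)$. Counted per iteration not shortened by a safeguard, the sharp worst-case factor in every dimension is $P$ for $\kappa\le\kappa_*$ and $(\kappa+1)/(\kappa-1)$ for $\kappa>\kappa_*$. For two distinct eigenvalues and $\kappa\ge400$, the method without trust region and with a small reset value has a factor of at least $(3/2)^{1/6}$ once a stepsize at most $1/\nu$ meets curvature at most $-\nu/2$.

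**Keywords** Trust region method · Simple conic model · Saddle point · Barzilai–Borwein method · Escape rate

**Mathematics Subject Classification (2010)** 65K05 · 90C30

## 1 Introduction

We are concerned with the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is smooth but need not be convex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

Conic models for problem (1.1) go back to Davidon [6]. Bjørstad and Nocedal [3] analyzed conic interpolation near a minimizer in one variable. In [16], Zhou and Zhang built a trust region method on the simple conic model

$$\phi_k(d)=f_k+\frac{g_k^Td}{1+h_k^Td}+\frac12\frac{\gamma_kd^Td}{(1+h_k^Td)^2},\tag{1.2}$$

whose scalar $\gamma_k$ and horizon vector $h_k$ are fitted along the last step. The case $h_k=0$ is their simple quadratic model [15].

On a strictly convex quadratic the fitted horizon vanishes, and the minimizer of Eq. 1.2 is the Barzilai–Borwein (BB) step [1]. The convergence of that step was studied in [4, 5, 9, 12]. Recently, Yang and Yuan [13, 14] found its sharp worst-case rate and a Lyapunov function. All these results assume a positive definite Hessian.

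Under negative curvature the two models differ. The BB stepsize becomes negative and is usually replaced by a preset value, as in [2]. The conic model instead fits a concave parabola by a function that has a minimizer, so interpolation still yields a positive stepsize. This raises a question that does not seem to have been considered: *how fast do these steps carry the method away from a saddle point or a maximizer?*

Let $-\nu<0$ and $\kappa\nu$ be the extreme Hessian eigenvalues at such a point. The gradient method with a small constant stepsize avoids it from almost every start [8], but leaves it with factor only $1+O(1/\kappa)$ for large $\kappa$. On quadratics, momentum improves this to $1+\Theta(\kappa^{-1/2})$ [10]. A factor independent of $\kappa$ was obtained in [11] by using eigendecompositions of the Hessian.

The answer for the conic method involves the real root $P=1.3247\ldots$ of $P^3=P+1$, known as the plastic number. Set

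$$\kappa_*=\frac{P+1}{P-1}=7.159\ldots,\qquad K=\max\{\kappa,\kappa_*\},\qquad q_*=\frac{K+1}{K-1}\le P.\tag{1.3}$$

Under Assumption 2.1, and for nearby starts whose gradient is not too close to orthogonal to the eigenspace of $-\nu$, we prove the following.

- With all safeguards in force, the growth factor settles near $P$ if $\kappa\le1$. It also does so if $\kappa<\kappa_*$ and the initial gradient is close to that eigenspace (Theorem 4.1).
- For every $n$ and $\kappa$, the sharp worst-case factor per unshortened iteration is $q_*$ (Theorem 4.3).
- For two distinct eigenvalues and $\kappa\ge400$, the method without trust region and with a small reset value has a factor bounded away from $1$ independently of $\kappa$, once it has met enough negative curvature along a moderate step (Theorem 4.4).

Section 2 describes the algorithm near the stationary point, and Section 3 analyzes its rescaled limits. The theorems are proved in Section 4. Section 5 gives an example, and Section 6 concludes.

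## 2 The Algorithm near a Stationary Point

We first recall the updates of [16]. After a step $d_k=x_{k+1}-x_k$, let $D=(f_k-f_{k+1})^2-(g_{k+1}^Td_k)(g_k^Td_k)$. Put $\beta=(f_k-f_{k+1}+\sqrt D)/(-g_k^Td_k)$ if $D\ge0$, and $\beta=1$ otherwise. Then

$$h_{k+1}=\frac{1-\beta}{g_k^Td_k}g_k,\qquad \widehat\gamma_{k+1}=\frac{2\left[\beta^2(f_k-f_{k+1})+\beta g_{k+1}^Td_k\right]}{d_k^Td_k}.\tag{2.1}$$

One takes $\gamma_{k+1}=\widehat\gamma_{k+1}$ if this is positive, and $\gamma_{k+1}=2\beta^2\delta/\|d_k\|^2$ otherwise. A value outside $(\epsilon,1/\epsilon)$ is then reset to $\theta$. The model minimizer is $-t_k^Ng_k$, where

$$t_k^N=\frac1{\gamma_k+h_k^Tg_k}.$$

Lemma 2.3 will show that $t_k^N>0$ in our setting, so the method reads as follows.

**Algorithm 1 (NASCTR [16])**

**Step 0.** *Choose $x_0$, $0<\mu<\mu_1<\mu_2<1$, $0<c_1<1<c_2$, $0<\alpha<1$ and positive $\epsilon,\theta,\delta,\Delta_{\max},\gamma_0$. Set $k=0$, $h_0=0$, $\widehat\gamma_0=\gamma_0$, $\lambda_0=1$, $R_0=f_0$.*

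**Step 1.** *Stop if $g_k=0$. Set $\Delta=\min\{\lambda_k\max\{1/\gamma_k,t_k^N\}\|g_k\|,\Delta_{\max}\}$. If $\Delta\|h_k\|\ge1$, replace $\Delta$ by $\alpha/\|h_k\|$.*

**Step 2.** *Set $t_k=\min\{t_k^N,\Delta/\|g_k\|\}$, $d_k=-t_kg_k$ and $\rho_k=(R_k-f(x_k+d_k))/(\phi_k(0)-\phi_k(d_k))$. If $\rho_k<\mu$, replace $\Delta$ by $c_1\Delta$ and repeat this step.*

**Step 3.** *Set $x_{k+1}=x_k+d_k$. Let $\lambda_{k+1}$ be $c_1\lambda_k$ if $\rho_k<\mu_1$, $c_2\lambda_k$ if $\rho_k>\mu_2$, and $\lambda_k$ otherwise.*

**Step 4.** *Compute $h_{k+1}$, $\gamma_{k+1}$ and the reference value $R_{k+1}=\eta_{k+1}R_k+(1-\eta_{k+1})f_{k+1}$ of [7], where $\eta_{k+1}\in[0,1)$. Increase $k$ and return to Step 1.*

The choice $\gamma_0=1$ gives the initialization used in the experiments of [16]. We also consider the method without its trust region.

**Algorithm 2** *Use the same updates of $h_k$ and $\gamma_k$, but always take $t_k=t_k^N$.*

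**Assumption 2.1** (i) The function $f$ is $C^2$ near $x^*$, and $\nabla f(x^*)=0$. The matrix $H=\nabla^2f(x^*)$ has smallest eigenvalue $-\nu<0$ and largest eigenvalue $\kappa\nu$.

(ii) $\epsilon<\nu/2$, $\max\{4,\kappa\}\nu<1/\epsilon$ and $\alpha>1/2$.

This assumption is in force throughout. The matrix $H$ may be singular, and all balls are centered at $x^*$.

Let $A=H/\nu$, let $\Pi_a$ be the orthogonal projector onto the eigenspace of $A$ for the eigenvalue $a$, and put $\Pi=\Pi_{-1}$. Define

$$\tau_k=\nu t_k,\qquad \omega_k=\frac{g_k^TAg_k}{\|g_k\|^2},\qquad \zeta_k=\frac{\|(I-\Pi)g_k\|}{\|\Pi g_k\|},$$

$$T(\tau)=\frac1{(1+\tau)(2+\tau)},\qquad s_a(\tau)=\frac{|1-a\tau|}{1+\tau}.$$

The equation $P^3=P+1$ says that $P-1$ is the fixed point of $T$.

**Lemma 2.2** *Let $g_k\ne0$ and $d_k=-t_kg_k$, with $t_k$ in a fixed compact subset of $(0,\infty)$. Put $m=\max\{-\omega_k,0\}$ and $b=1+m\tau_k$. Uniformly as $x_k\to x^*$,*

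$$g_{k+1}=(I-\tau_kA)g_k+o(\|g_k\|),\tag{2.2}$$

$$\widehat\gamma_{k+1}=\nu|\omega_k|b^2+o(1),\qquad h_{k+1}^Tg_{k+1}=\nu mb+o(1),\qquad \|h_{k+1}\|\|g_k\|=\nu m+o(1).\tag{2.3}$$

*For $x_k$ near $x^*$, $\gamma_{k+1}$ equals $\widehat\gamma_{k+1}$ if $\widehat\gamma_{k+1}\in(\epsilon,1/\epsilon)$, and equals $\theta$ otherwise.*

*Proof* Let $G=-g_k^Td_k$. Taylor's theorem gives Eq. 2.2 and

$$\frac{f_k-f_{k+1}}G=1-\frac{\tau_k\omega_k}2+o(1),\qquad \frac{-g_{k+1}^Td_k}G=1-\tau_k\omega_k+o(1).$$

Hence $D/G^2=\tau_k^2\omega_k^2/4+o(1)$. If $D\ge0$, this yields $\beta=b+o(1)$. If $D<0$, it forces $\omega_k=o(1)$, and again $\beta=1=b+o(1)$. By Eq. 2.1,

$$\widehat\gamma_{k+1}=\frac2{t_k}\left[b^2\left(1-\frac{\tau_k\omega_k}2\right)-b(1-\tau_k\omega_k)\right]+o(1),\qquad h_{k+1}=\frac{\beta-1}{t_k}\frac{g_k}{\|g_k\|^2}.$$

Substituting $b=1$ for $\omega_k\ge0$ and $b=1-\tau_k\omega_k$ for $\omega_k<0$ gives Eq. 2.3. The last statement holds because $2\beta^2\delta/\|d_k\|^2\to\infty$. □

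Thus negative curvature produces a horizon of order $1/\|g_k\|$, which affects the stepsize to leading order. We make no boundedness assumption on $h_k$.

**Lemma 2.3** *There are a ball $U_0$ and positive constants $t_-,t_+,\lambda_-$ such that, for either algorithm, $x_0,\dots,x_k\in U_0$ and $g_k\ne0$ imply $t_-\le t_k\le t_k^N\le t_+$. For Algorithm 1 they also imply $\lambda_k\ge\lambda_-$ and $R_k\ge f_k$.*

*Proof* Let $\gamma_-$ and $\gamma_+$ be the least and greatest of $\epsilon,1/\epsilon,\theta,\gamma_0$. Put $L=\|H\|+1$, $t_+=2/\gamma_-$ and $p=L(1+Lt_+)$. Choose $0<\bar t<\min\{t_+,1/p\}$ with $(1-L\bar t/2)(1-p\bar t)>\mu_2$, and set

$$\lambda_-=\frac{c_1\bar t}{t_+},\qquad t_-=\min\left\{c_1\bar t,\ \frac{\lambda_-}{\gamma_+},\ \frac\alpha p,\ \frac1{\gamma_++p}\right\}.$$

Take $U_0$ so small that, for $x\in U_0$, we have $t_+\|\nabla f(x)\|\le\Delta_{\max}$ and $\|\nabla^2f\|\le L$ within distance $t_+\|\nabla f(x)\|$ of $x$. We prove by induction that

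$$h_k^Tg_k\ge-\gamma_-/2,\qquad \|h_k\|\|g_k\|\le p,\qquad \lambda_k\ge\lambda_-,\qquad R_k\ge f_k.$$

These inequalities hold for $k=0$. The first two give $1/(\gamma_++p)\le t_k^N\le t_+$.

For a trial stepsize $0<t\le t_k^N$, the predicted reduction is

$$\left(w-\tfrac12\gamma_kw^2\right)\|g_k\|^2>0,\qquad w=\frac t{1-th_k^Tg_k}\in(0,1/\gamma_k].\tag{2.4}$$

The actual reduction is at least $t(1-Lt/2)\|g_k\|^2$, so $t\le\bar t$ implies $\rho_k>\mu_2$. A radius is therefore rejected only if it exceeds $\bar t\|g_k\|$. Together with Step 1, this gives $t_k\ge t_-$.

The multiplier decreases only if $\bar t<t_k\le\lambda_kt_+$, so $\lambda_{k+1}\ge\lambda_-$. Acceptance gives $f_{k+1}\le R_k$, hence $R_{k+1}\ge f_{k+1}$. Finally, $\|g_{k+1}\|\le(1+Lt_+)\|g_k\|$, and Lemma 2.2 on $[t_-,t_+]$ gives the first two inequalities at $k+1$ if $U_0$ is small enough. For Algorithm 2 only these two are needed. □

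We call iteration $k$ **full** if $t_k=t_k^N$ and $\gamma_k\le\max\{\widehat\gamma_k,\nu\}$. Every iteration in which no safeguard intervenes is full. If $\theta\le\nu$, every iteration of Algorithm 2 in $U_0$ is full. Let $F_k$ be the number of full iterations among $0,\dots,k-1$.

## 3 Analysis of the Limit Sequences

Take a sequence of runs of one algorithm. In the $j$th run choose an index $i_j$ with $x_0,\dots,x_{i_j}\in U_0$, and suppose that $x_{i_j}\to x^*$ while $\zeta_{i_j}$ stays bounded. By Lemmas 2.2 and 2.3, for each fixed $k$ we have $x_{i_j+k}\to x^*$, and $\Pi g_{i_j+k}\ne0$ for large $j$.

Along a diagonal subsequence, $g_{i_j+k}/\|g_{i_j}\|$ and $\nu t_{i_j+k}$ converge for every $k$, and iteration $i_j+k$ is either eventually full or eventually not full. We call the limit $(u_k,\tau_k)_{k\ge0}$, with its set of full indices, a **limit sequence**. The symbols $\omega_k,\zeta_k,F_k$ are used for it as for a run. It has the following properties.

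**(L1)** $\Pi u_0\ne0$, $u_{k+1}=(I-\tau_kA)u_k$ and $\nu t_-\le\tau_k\le\nu t_+$.

**(L2)** If $k+1$ is full, then $\tau_{k+1}\ge T(\tau_k)$ when $\omega_k<1$, and $\tau_{k+1}=1/\omega_k$ when $\omega_k\ge1$.

**(L3)** If $\omega_k\ge1/2$, then $\tau_{k+1}\le1/\omega_k$. If $\omega_k\le-1/2$, then $\tau_{k+1}\le1/(2|\omega_k|)$.

Property (L1) is immediate, and the others follow from Eq. 2.3. If $k+1$ is full and $\omega_k<1$, then

$$1/\tau_{k+1}\le\max\{|\omega_k|b^2,1\}+mb\le(1+\tau_k)^2+(1+\tau_k)=1/T(\tau_k).$$

If $\omega_k\ge1/2$, Assumption 2.1(ii) excludes a reset, so the normalized model stepsize tends to $1/\omega_k$. If $\omega_k\le-1/2$ and there is no reset, then $1/\tau_{k+1}\ge mb(b+1)\ge2m$. A reset in this last case requires $\nu mb^2\ge1/\epsilon>4\nu$. Then $b>2$, and again $1/\tau_{k+1}\ge mb\ge2m$.

Put $z_{a,k}=\|\Pi_au_k\|/\|\Pi u_k\|$. By (L1),

$$\|\Pi u_{k+1}\|=(1+\tau_k)\|\Pi u_k\|,\qquad z_{a,k+1}=s_a(\tau_k)z_{a,k}.\tag{3.1}$$

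The next lemma compares these two multipliers. Its case $j=1$ is an indefinite counterpart of the endpoint inequality of Yang and Yuan [13, 14]. The case $j=2$ is needed because a conic stepsize, unlike a BB stepsize, can be smaller than the reciprocal of every positive eigenvalue.

**Lemma 3.1** *Let $1<a\le K$, $C_a=(a+1)/q_*$, $y_*=\log q_*$ and $y=\log(1+\tau)$. Then*

$$\log s_a(\tau)\le C_a(y-jy_*)$$

*holds with $j=0$ for $\tau>0$, with $j=1$ for $\tau\ge1/K$, and with $j=2$ for $\tau\ge6/5$.*

*Proof* Write $s_a=|v-a|$, where $v=(a+1)e^{-y}=C_ae^{y_*-y}$. Let $\tau\ge1/K$. If $v\le a$, then

$$\log s_a\le s_a-1\le a-1-C_a+C_a(y-y_*)\le C_a(y-y_*),$$

because $a\le K$ is equivalent to $a-1\le C_a$. If $v>a$, then

$$\log s_a\le s_a-1=-\frac{(a+1)\tau}{1+\tau}\le-\frac{C_a}{K-1}\le-C_a\log\frac K{K-1}\le C_a(y-y_*).$$

This proves the case $j=1$. The case $j=0$ follows, since $s_a\le1$ for $\tau<1/K$.

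Now let $\tau\ge6/5$. Since $2y_*\le2\log P<0.563$, we have $y-2y_*\ge0.4\tau/(1+\tau)$ at $\tau=6/5$. The left side has the larger derivative, so the inequality persists. Put $X=(a+1)\tau/(1+\tau)$, so that $s_a=X-1$. The tangent to the logarithm at $10/3$ gives $\log(X-1)\le0.3X$. As $q_*<4/3$, we conclude that $\log s_a\le0.4X/q_*\le C_a(y-2y_*)$. □

**Theorem 3.2** *Let $u_{k+1}=(I-\tau_kA)u_k$ with $\tau_k>0$, and suppose that (L2) holds. If $\sigma=\|\Pi u_0\|/\|u_0\|>0$, then*

$$\|\Pi u_k\|\ge\frac\sigma3\,q_*^{F_k}\|\Pi u_0\|\qquad\text{for all }k.\tag{3.2}$$

*Proof* We remove $0$ from the set of full indices, at the cost of a factor at most $P$. Put

$$y_j=\log(1+\tau_j),\qquad S_k=\sum_{j<k}y_j-F_ky_*,\qquad M=\tfrac14+\log(1/\sigma).$$

Since $e^{1/4}P^3<3$, it suffices to prove that $S_k\ge-M-2\log P$.

We first bound the components $z_{a,k}$. Charge each full index $j<k$ to itself if $\tau_j\ge1/K$, and to $j-1$ otherwise. In the second case (L2) gives $T(\tau_{j-1})<1/K$, so $\tau_{j-1}>6/5$. Thus an index receives at most two charges. If it receives one, its stepsize is at least $1/K$, and if it receives two, its stepsize is at least $6/5$. Summing Lemma 3.1 gives

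$$z_{a,k}\le z_{a,0}e^{C_aS_k}\qquad(a>1).$$

Suppose that $S_k<-M$. We have $2C_a\ge\frac32(a+1)$ and $(a-1)e^{-3(a-1)M/2}\le2/(3eM)<1$. Therefore

$$\sum_{a>1}(a-1)z_{a,k}^2\le e^{-3M}\sigma^{-2}<1.$$

The sign of $\omega_k-1$ is that of $\sum_a(a-1)z_{a,k}^2$, and the term with $a=-1$ equals $-2$. Hence

$$S_k<-M\quad\Longrightarrow\quad\omega_k<1.\tag{3.3}$$

Next, consider $\psi(y)=\log(1+T(e^y-1))$ for $y\ge0$. It fixes $\log P$, and with $b=e^y$,

$$\psi'(y)=-\frac{2b+1}{(b+1)(b^2+b+1)}\in[-\tfrac12,0).$$

Let $v_j^+$ and $v_j^-$ be the positive and negative parts of $y_j-\log P$. It follows that $\tau_j\ge T(\tau_{j-1})$ implies $v_j^-\le v_{j-1}^+$.

Given $k$ with $S_k<-M$, let $i<k$ be the last index with $S_i\ge-M$. By Eq. 3.3 and (L2), $v_j^-\le v_{j-1}^+$ for every full $j$ with $i+2\le j<k$. Also $v_{i+1}^-\le\log P$ and $y_*\le\log P$. Consequently,

$$S_k-S_i\ge-\log P+\sum_{i<j<k}v_j^+-\sum_{\substack{i<j<k\\ j\text{ full}}}v_j^-\ge-2\log P.\qquad\square$$

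On a quadratic the error terms in Lemma 2.2 vanish. Theorem 3.2 then applies directly to the conic iteration with no safeguards at all. For as long as that iteration is defined, it gives the dimension-free bound $\|g_k\|\ge\frac13\sigma^2q_*^k\|g_0\|$.

To treat nonquadratic functions we also need an eventual bound on $\zeta_k$. We use induction over the spectrum, as in [5, 12].

**Lemma 3.3** *There is $\zeta^*$, depending only on $A$, such that every limit sequence has $\zeta_k\le\zeta^*$ for all large $k$.*

*Proof* For $-1<a\le1$, the maximum of $s_a$ on $[\nu t_-,\nu t_+]$ is less than $1$, so $z_{a,k}\to0$.

Let $a>1$, and suppose inductively that $\sum_{a'<a}z_{a',k}^2\le B$ for large $k$, with $B$ depending only on $A$. For such $k$, the inequality $z_{a,k}^2\ge3B$ implies $\omega_k\ge(3a-1)/4\ge a/2$. By (L3) it then implies $\tau_{k+1}\le2/a$, and so

$$z_{a,k+2}\le z_{a,k+1}/(1+\nu t_-).$$

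Hence $z_{a,k}^2<3B$ infinitely often. After any such large index, $z_{a,k}$ can increase for only two steps before it is again below this threshold. Since $s_a\le a$, eventually $z_{a,k}^2\le3Ba^4$. This completes the induction. □

## 4 Escape Analysis

We begin with the case in which the rate can be identified exactly.

**Theorem 4.1** *Suppose that Assumption 2.1 holds and $\kappa<\kappa_*$. There is $\bar\zeta>0$ with the following property, and if $\kappa\le1$, every $\bar\zeta>0$ has it. For each $\xi>0$ there are a ball $U$ and an integer $N$ such that, for either algorithm, the conditions $\zeta_0\le\bar\zeta$, $k\ge N$ and $x_0,\dots,x_k\in U$ imply*

$$\gamma_k=\widehat\gamma_k,\qquad t_k=t_k^N,\qquad \left|\frac{\|g_{k+1}\|}{\|g_k\|}-P\right|\le\xi.$$

*Proof* Consider a stretch of consecutive iterations, beginning at $i$, during which the run has not left $U$ and $\zeta_k\le\chi$. Let $E$ denote any quantity that tends uniformly to zero with $\chi$ and the radius of $U$. On the stretch,

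$$\omega_k=-1+E,\qquad \|g_{k+1}\|/\|g_k\|=1+\tau_k+E.\tag{4.1}$$

We first show that the safeguards become inactive. For $k\ge i+1$ in the stretch, Eq. 2.3 gives $\tau_k\le\nu/(h_k^Tg_k)\le1+E$. For $k\ge i+2$, therefore, $b=1+\tau_{k-1}\le2+E$, and $\widehat\gamma_k=\nu b^2+E$ lies in $(\epsilon,1/\epsilon)$. There is no reset, and

$$\nu t_k^N=T(\tau_{k-1})+E,\qquad t_k^N\|g_k\|\|h_k\|=\frac1{b+1}+E<\alpha.\tag{4.2}$$

Take a trial stepsize $\tau/\nu\in[t_-,t_k^N]$, and measure reductions in units of $\|g_k\|^2/\nu$. The actual reduction is at least $\tau+\tau^2/2+E$. By Eq. 2.4 the predicted reduction is $w-b^2w^2/2+E$, where now $w=\tau/(1-b\tau)$. Since $w=\tau+b\tau w$,

$$w-\tfrac12b^2w^2=\tau+\tfrac12\tau^2-\tfrac12(bw-\tau)^2\le\tau+\tfrac12\tau^2.$$

Thus $\rho_k>\mu_2$ at the first trial, and $\lambda_{k+1}=c_2\lambda_k$. Because $\lambda_k\ge\lambda_-$, a bounded number of iterations brings $\lambda_k$ above $1$. From then on Eq. 4.2 gives $t_k=t_k^N$. As $|T'|\le3/4$, we obtain for both algorithms

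$$|\tau_k-(P-1)|\le\tfrac34|\tau_{k-1}-(P-1)|+|E|.\tag{4.3}$$

Next we show that a long enough stretch persists. Since $\kappa<\kappa_*$, we have $s_a(P-1)<1$ for all eigenvalues $a\ne-1$. Choose a neighborhood $J$ of $P-1$ on which all these $s_a$ are at most some $\vartheta<1$. By Eq. 4.3 there is an integer $l$, valid for all small $\chi$ and $U$, such that $\tau_k\in J$ for $k\ge i+l$ in the stretch. Fix such a $\chi$. By Eq. 2.2, after shrinking $U$,

$$\zeta_{k+1}\le\vartheta\zeta_k+o(1)\le\chi,\tag{4.4}$$

where $o(1)$ tends to zero with the radius of $U$. A stretch that reaches $i+l$ therefore continues until the run leaves $U$.

Such a stretch begins at $i=0$ if $\bar\zeta=\frac12\chi\kappa_*^{-l}$ and $U$ is small, because $s_a\le\kappa_*$. If $\kappa\le1$, all $s_a$ with $a\ne-1$ are at most some $\vartheta'<1$ on $[\nu t_-,\nu t_+]$. For any $\bar\zeta$ we then have $\zeta_{k+1}\le\vartheta'\zeta_k+o(1)$ while $\zeta_k\le\bar\zeta$, so the stretch begins after boundedly many iterations.

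Finally, by Eq. 4.4, a bounded further delay and a smaller $U$ allow us to replace $\chi$ by any smaller number. Equations 4.1 and 4.3 then give the accuracy $\xi$. □

For general $\kappa$ we pass from limit sequences to runs by a comparison over finitely many steps. This is a standard device in the local analysis of BB methods [5, 13].

**Lemma 4.2** *Fix one of the algorithms, and let $\bar\zeta,\bar\tau>0$ and $q>1$. Suppose that each of its limit sequences with $\zeta_0\le\bar\zeta$ and $\tau_0\le\bar\tau$ has an index $l\ge1$ with*

$$\zeta_l<\bar\zeta,\qquad\tau_l<\bar\tau,\qquad\|\Pi u_l\|>q^{F_l}\|\Pi u_0\|.\tag{4.5}$$

*Then there are a ball $U$ and $c>0$ such that $\|g_k\|\ge cq^{F_k-F_i}\|g_i\|$ whenever $i\le k$, $\zeta_i\le\bar\zeta$, $\tau_i\le\bar\tau$ and $x_0,\dots,x_k\in U$.*

*Proof* We claim that there are $U\subset U_0$ and $l_0$ with the following property. If $x_0,\dots,x_i\in U$, $\zeta_i\le\bar\zeta$ and $\tau_i\le\bar\tau$, then the run, viewed from $i$, satisfies Eq. 4.5 for some $1\le l\le l_0$ before leaving $U_0$.

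Otherwise we could take counterexamples with radius $1/j$ and $l_0=j$, and extract a limit sequence. It satisfies Eq. 4.5 for some $l$. These strict inequalities would then hold for the counterexamples with large $j$, a contradiction.

Apply the claim repeatedly until an index $i'\in(k,k+l_0]$ is reached. Then

$$(1+Lt_+)^{l_0}\|g_k\|\ge\|\Pi g_{i'}\|\ge q^{F_k-F_i}\|\Pi g_i\|\ge q^{F_k-F_i}(1+\bar\zeta^2)^{-1/2}\|g_i\|.\qquad\square$$

**Theorem 4.3** *Suppose that Assumption 2.1 holds. For every $\bar\zeta>0$ and $1<q<q_*$ there are a ball $U$ and $c>0$ such that either algorithm satisfies*

$$\|g_k\|\ge c\,q^{F_k}\|g_0\|\qquad\text{whenever }\zeta_0\le\bar\zeta\text{ and }x_0,\dots,x_k\in U.\tag{4.6}$$

*For Algorithm 2 with $\theta\le\nu$, one has $F_k=k$.*

*The number $q_*$ is sharp. For the quadratic with Hessian $H$, with $\bar\zeta=1$ and a suitable $\gamma_0$, no $U$ and $c$ make Eq. 4.6 true for any $q>q_*$.*

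*Proof* We may assume that $\bar\zeta>\zeta^*$, and we take $\bar\tau>\nu t_+$. By Lemma 3.3, a limit sequence satisfies the first two inequalities of Eq. 4.5 for all large $l$. Moreover, $\|\Pi u_l\|/q^{F_l}\to\infty$. This follows from Theorem 3.2 if $F_l\to\infty$, and from $\tau_k\ge\nu t_-$ otherwise. Lemma 4.2 now gives Eq. 4.6.

For sharpness, let $f(x)=\frac12(x-x^*)^TH(x-x^*)$. A run stays in $U$ arbitrarily long as $x_0\to x^*$.

Case 1. $\kappa\le\kappa_*$. Start on an eigenline of $-\nu$. The run stays on this line, and Theorem 4.1 applies to the restriction of $f$. It gives $F_k\ge k-N$ and $\|g_k\|\le C(P+\xi)^k\|g_0\|$ with $C$ independent of $x_0$. This excludes every $q>P$.

Case 2. $\kappa>\kappa_*$. We use the indefinite version of the balanced BB orbit [4, 13]. Let $g_0$ be the sum of two eigenvectors of equal length for $-\nu$ and $\kappa\nu$, and let $\gamma_0=(\kappa-1)\nu/2$. Inductively, $h_k=0$, $\gamma_k=\widehat\gamma_k=\gamma_0$ and $\rho_k\ge1$, and the two components are multiplied by $q_*$ and $-q_*$. Every iteration in $U_0$ is full, and $\|g_k\|=q_*^k\|g_0\|$. □

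In particular, at most $\log(1/\|g_0\|)/\log q+O(1)$ full iterations occur before the run leaves $U$.

The slow run in Case 2 never sees negative curvature. The next theorem shows that, with two eigenvalues, one suitable encounter removes the dependence of the factor on $\kappa$.

**Theorem 4.4** *Suppose that Assumption 2.1 holds, that the only eigenvalues of $H$ are $-\nu$ and $\kappa\nu$ with $\kappa\ge400$, and that $\theta\le\nu$. There are a ball $U$ and $c>0$, depending on $f$ and the parameters, such that Algorithm 2 satisfies*

$$\|g_k\|\ge c\,(3/2)^{(k-i)/6}\|g_i\|$$

*whenever $i\le k$, $\omega_i\le-1/2$, $\tau_i\le1$ and $x_0,\dots,x_k\in U$.*

*Proof* All iterations are full, and $\omega_j=(\kappa\zeta_j^2-1)/(1+\zeta_j^2)$. Call $j$ *low* if $\omega_j\le-1/2$ and *high* if $\omega_j\ge1$. These conditions mean, respectively,

$$\zeta_j\le\bar\zeta:=(2\kappa+1)^{-1/2}\qquad\text{and}\qquad\zeta_j\ge\zeta_h:=\sqrt{2/(\kappa-1)}.$$

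We verify Eq. 4.5 with $\bar\tau=1$ and $q=(3/2)^{1/6}$. Take a limit sequence with $0$ low and $\tau_0\le1$. Write $\zeta_{j+1}=r_j\zeta_j$, where $r_j=s_\kappa(\tau_j)\le\kappa$, and put $r=(\kappa-6)/7$. From (L2) and (L3) we obtain the following.

(a) If $j$ is low, then $\tau_{j+1}\le1$, strictly so if $\zeta_j<\bar\zeta$.

(b) If $j$ is not high and $\tau_j\le1$, then $\tau_{j+1}\ge T(1)=1/6$.

(c) If $\tau_j\ge1/6$, then $r_j\ge r$. If in addition $j$ is not low, then $j+1$ is high, because $r\bar\zeta\ge\zeta_h$.

(d) If $j$ is high, then $r_{j+1}=(\kappa-\omega_j)/(1+\omega_j)=\zeta_j^{-2}$. This is the classical planar BB recurrence [1, 4].

Also, by (L2),

$$(1+\tau_0)(1+\tau_1)\ge1+\tau_0+\frac1{2+\tau_0}>\frac32.\tag{4.7}$$

Case 1. Every index is low. By (a)–(c), $r_j\ge r>1$ for $j\ge1$, which forces $\zeta_1=0$. Then Eq. 4.5 holds with $l=2$.

Case 2. Some index is not low. By (a)–(c), there is a first high index $k\ge1$, and $\tau_1,\dots,\tau_k\ge1/6$. We have $\zeta_h\le\zeta_k\le\kappa\zeta_h$ and $r_k\ge r$. By (d),

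$$\zeta_{k+1}=r_k\zeta_k\ge\zeta_h,\qquad\zeta_{k+2}=\frac{r_k}{\zeta_k}\ge\frac r{\kappa\zeta_h}\ge\zeta_h.$$

So (d) applies twice more, and gives $\zeta_{k+3}=1/(r_k\zeta_k^3)$ and $\zeta_{k+4}=1/(r_k^3\zeta_k)$. Since $r^3\ge\kappa^2$ for $\kappa\ge400$,

$$\max\{\zeta_{k+4}^2,\zeta_{k+5}^2\}\le\frac{\kappa^2(\kappa-1)}{2r^6}\le\frac{\kappa-1}{2\kappa^2}<\bar\zeta^2.$$

Take $l=k+5$. Then $\tau_l<1$ by (a), and Eq. 4.7 gives

$$\frac{\|\Pi u_l\|}{\|\Pi u_0\|}>\frac32\left(\frac76\right)^{k-1}\ge\left(\frac32\right)^{l/6}.$$

Lemma 4.2 completes the proof. □

## 5 Numerical Illustration

Take $f(x)=-x^2/2$, $x_0=10^{-6}$ and the parameter values of the experiments in [16], without their stopping tolerance. The calculation in the proof of Theorem 4.1 is exact here, and no safeguard intervenes while $x_k\le1$. Hence $\tau_0=1$ and $\tau_{k+1}=T(\tau_k)$. Table 1 lists the values given by this recurrence.

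**Table 1** Growth factors of Algorithm 1 on a concave parabola

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x_{k+1}/x_k$ | 2.0000 | 1.1667 | 1.3956 | 1.2991 | 1.3348 | 1.3209 | 1.3262 | 1.3241 |

The conic method reaches $x_k\ge1$ after 48 iterations.

If the horizon is suppressed by setting $\beta=1$, then $\widehat\gamma_k=-1$, and a reset occurs at every $k\ge1$. The growth factor is at most $1+1/\theta$. The experiments in [16] use the value $10^6$ for this reset, with which more than $10^7$ iterations are needed. A smaller reset value would make the quadratic model faster. Its rate is set by that parameter, whereas the conic rate comes from interpolation alone.

## 6 Conclusions

The horizon vector of the simple conic model vanishes on strictly convex quadratics, but it affects the step to leading order under negative curvature. Under the hypotheses of Theorem 4.1, it produces the escape factor $P$, which does not depend on $\nu$. Theorem 4.3 shows that $P$ is also the worst-case factor per full iteration up to $\kappa=\kappa_*$, where a balanced BB orbit becomes the slower one.

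Two questions remain open. Outside the setting of Theorem 4.1, we have no sharp estimate for the proportion of iterations of Algorithm 1 that are not full. We also do not know whether Theorem 4.4 holds with the trust region in force.
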